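# Lipschitz retractions onto spaces of measures with at most n atoms

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P(X)$ be the space of Radon probability measures with finite first moment on a real Banach space $X$, with the Kantorovich–Rubinstein metric. Let $P_n(X)$ consist of the measures supported on at most $n$ points. We construct a retraction of $P(X)$ onto $P_n(X)$ with Lipschitz constant at most $Cn^2$, where $C$ is an absolute constant. The order $n^2$ is optimal if $\dim X\ge2$. If $\dim X<\infty$, then $P_n(X)$ is an absolute Lipschitz retract. For the Wasserstein metrics of order $1<p<\infty$ there is no Lipschitz retraction when $n\ge2$ and $X\ne0$.

**Keywords** Probability measure functor, Kantorovich–Rubinstein metric, Lipschitz retraction, quantization

**UDC** 515.12

## 1 Introduction

Zarichnyi, Romanskyi and Savchenko [1] studied functors of finite degree in Dranishnikov's asymptotic category [2], among them the functor $P_n$ with the Kantorovich–Rubinstein metric. For a Banach space $X$, the barycenter is a nonexpanding retraction of $P(X)$ onto $P_1(X)=X$. We ask whether it has an analogue of degree $n$: can every measure be replaced, in a Lipschitz way, by one with at most $n$ atoms, while the measures that already have this form stay fixed?

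We show that this is always possible, and that for $\dim X\geq2$ the best Lipschitz constant has order exactly $n^2$ (Theorems 1 and 2). The same order is the best factor by which a continuous choice of $n$ weighted points can approximate the optimal $n$-median error. For $X=\mathbb R$ we obtain only the upper bound.

The closest earlier results concern spaces of finite subsets with the Hausdorff metric. Kovalev constructed Lipschitz retractions between them for Hilbert spaces [3] and, recently, for normed spaces, with constants linear in the cardinality [4]; see also [5] on absolute Lipschitz retracts. Akofor and Kovalev [6] derived a linear lower bound from the topology of the circle, and our lower bound follows their scheme. In those problems the cardinality of the input is bounded and the points have no weights. Here the input is an arbitrary measure, and mass must be moved between atoms as well as merged. Our local radius is a smoothed version of that of Mettu and Plaxton [7], and the merging step is a form of single-linkage clustering (compare [8]).

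## 2 Preliminaries

For a complete metric space $Y$, let $P(Y)$ be the set of Radon probability measures with finite first moment. The Kantorovich–Rubinstein distance $d(\mu,\nu)$ is the least mean displacement over couplings of $\mu$ and $\nu$. Equivalently,
$$d(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\operatorname{Lip}f\le1\Big\}.$$
Hence $|\int g\,d(\mu-\nu)|\le\operatorname{Lip}(g)\,d(\mu,\nu)$ also for Banach-valued $g$. The space $P(Y)$ is complete, finitely supported measures are dense in it, and $P_n(Y)$ is closed. Put $e_n(\mu)=d(\mu,P_n(Y))$.

Throughout, $X$ is a real Banach space with norm $|\cdot|$, and $B(x,t)$ is a closed ball. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $\chi(t)=\min\{1,\max\{0,t\}\}$.

The spaces $P_n$ have no Euclidean model that could be used to construct retractions (for bi-Lipschitz embeddings see also [9]). Indeed, let $\tilde P_2(\mathbb R^2)\subset P_2(\mathbb R^2)$ consist of the measures supported on a circle centered at $0$.

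**Proposition 1** *The space $\tilde P_2(\mathbb R^2)$ has no quasi-isometric embedding into any $\mathbb R^m$.*

**Proof** Given $s>0$ and $N$, choose points $x,y_1,\dots,y_N$ on one such circle with $|x-y_i|=2^is$. The measures $\mu_i=(1-2^{-i})\delta_x+2^{-i}\delta_{y_i}$ lie at distance $s$ from $\delta_x$. For $i<j$, the test function $\min\{|\cdot-x|,2^is\}$ gives $d(\mu_i,\mu_j)\ge s/2$. Since $s$ and $N$ are arbitrary, a volume count excludes an embedding. ∎

In particular, the isomorphism $\tilde P_2(\mathbb R^2)\cong\mathbb R^4$ stated in [1, Theorem 2] fails for this metric. The homeomorphism $P_2(S^1)\cong S^3$ behind it does hold, and its version for all $n$ gives our lower bound.

## 3 Retractions onto $P_n(X)$

**Theorem 1** *There is an absolute constant $C$ such that, for every Banach space $X$ and every $n\ge1$, there is a map $Q:P(X)\to P_n(X)$ with*
$$d(Q\mu,Q\nu)\le Cn^2d(\mu,\nu),\qquad d(\mu,Q\mu)\le Cn^2e_n(\mu).$$
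*In particular, $Q$ is a retraction. The measure $Q\mu$ is supported in the closed convex hull of $\operatorname{supp}\mu$.*

The proof occupies 3.1–3.4. We attach to $\mu$ a radius $r(x)$, which is small where $\mu$ is heavy. Points with no much heavier point nearby are merged into at most $n$ sites. Mass at the other points is passed to heavier points until it can be merged.

### 3.1 The local radius

Let $\mu\notin P_n(X)$ be finitely supported, and put $\tau=4e_n(\mu)>0$. Whenever a second measure $\mu'$ occurs in Lemmas 1–3, it is finitely supported and
$$d(\mu,\mu')=\varepsilon\tau,\qquad\varepsilon\le1/200 .$$
Objects built from $\mu'$ carry a prime. Note that $|\tau'-\tau|\le4\varepsilon\tau$.

Put $L=2+\log_2n\le2n$ and $k(t)=(1-t/L)_+^L$ for $t\ge0$. This function is nonincreasing, and
$$\int_0^\infty k\le1,\qquad\Big|\frac{dk}{dt}\Big|\le\min\{1,e^{1-t}\},\qquad k(t)\ge4^{-t}\ \ (t\le L/2).\tag1$$
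Define $F_\mu(x,s)=s\int k(|x-y|/s)\,d\mu(y)$. Then
$$F_\mu(x,cs)\ge cF_\mu(x,s)\ \ (c\ge1),\qquad|F_\mu-F_\nu|\le d(\mu,\nu).\tag2$$
Also $F_\mu(x,s)$ is continuous, is at most $s$, and tends to infinity with $s$. So for each $\lambda>0$ the equation $F_\mu(x,s)=\lambda$ has a unique root $s=r_\lambda(x)\ge\lambda$. Moreover, $r_\lambda\le r_{c\lambda}\le cr_\lambda$ for $c\ge1$.

We have $k(t)+(1-t)\,dk/dt\ge0$. Therefore $(s+\delta)k\big((\ell+\delta)/(s+\delta)\big)$ is nondecreasing in $\delta$, and $F_\mu(y,s+|x-y|)\ge F_\mu(x,s)$. Thus **every $r_\lambda$ is 1-Lipschitz**.

Write $r=r_\tau$. Fix $\alpha=\sum m_i\delta_{a_i}\in P_n(X)$ with $d(\mu,\alpha)\le\tau/3$.

**Lemma 1**

(a) *$\int r\,d\mu\le2n\tau$.*

(b) *If $a$ is an atom of $\alpha$ nearest to $x$, then $|x-a|<Lr(x)$, and $r\le2r(x)$ on the segment $[x,a]$.*

(c) *The set $E(x)=B(x,2Lr(x))\cap\{r\le2r(x)\}$ satisfies $\int_{E(x)}r\,d\mu\ge\tau/4$.*

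(d) *$e^{-6\varepsilon}r\le r'\le e^{6\varepsilon}r$.*

**Proof** (a) By (2), $m_ir(a_i)\le F_\alpha(a_i,r(a_i))\le4\tau/3$. Since $r$ is 1-Lipschitz, $\int r\,d\mu\le4n\tau/3+\tau/3$.

(b) We have $F_\alpha(x,r(x))\ge2\tau/3>0$, which gives the first claim. For $y\in[x,a]$ and every $i$, we have $|y-a_i|\le2|x-a_i|$. Hence $F_\alpha(y,2r(x))\ge4\tau/3$, and $F_\mu(y,2r(x))\ge\tau$.

(c) Consider the probability measure $\tau^{-1}r(x)k(|x-v|/r(x))\,d\mu(v)$. Let $\rho<Lr(x)$ be a median of $|x-v|$ for it, and put $B=B(x,\rho)$. Then $r(x)\mu(B)\ge\tau/2$.

If $y\in B$ and $|x-v|\ge\rho$, then $|y-v|\le2|x-v|$. Integrating over these $v$ gives $F_\mu(y,2r(x))\ge\tau$, so $B\subset E(x)$.

If $r\ge r(x)/2$ on $B$, we are done. Otherwise take $x_1\in B$ with $r(x_1)<r(x)/2$. Then $E(x_1)\subset E(x)$, and we repeat the argument at $x_1$. The process stops because $r\ge\tau$.

(d) By (2), $r'\le r(1+4\varepsilon)/(1-\varepsilon)$ and $r\le r'/(1-5\varepsilon)$. ∎

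Set $T=2^{13}$, $A=10^4T^2$ and
$$R(x)=\inf_{y\in X}\Big(r(y)+\frac{|x-y|}{An}\Big).$$
Then $\tau\le R\le r$, the function $R$ is $(An)^{-1}$-Lipschitz, and $e^{-6\varepsilon}R\le R'\le e^{6\varepsilon}R$.

### 3.2 Merging

Consider the open sets $U_t=\{r<tR\}$, and put $V=U_{3T}$. For $x\in V$ and $7T\le t\le10T$, let $\Gamma_t$ be the connected component of $U_t$ containing $x$. Define
$$w_t(y)=\Big(tR(y)-\frac{\operatorname{dist}(y,\Gamma_t)}{8L}\Big)_+,\qquad W_t=\int w_t\,d\mu .$$
The functions $w_t$ are 1-Lipschitz and nondecreasing in $t$. We shall see that $W_t>0$. Let $b_t$ be the barycenter of $w_t\mu/W_t$, and put
$$z(x)=\frac1T\int_{8T}^{9T}b_t\,dt .$$

**Lemma 2** *The map $z:V\to\operatorname{conv}(\operatorname{supp}\mu)$ is locally constant and takes at most $n$ values. It satisfies $|z(x)-x|\lesssim nR(x)$. For $x\in V\cap V'$ we have $|z(x)-z'(x)|\lesssim\varepsilon nR(x)$.*

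**Proof** Put $R_0=R(x)$, $S=15TR_0$ and $B=B(x,AnR_0/2)$.

*Size of the components.* On $B$ we have $R_0/2\le R\le3R_0/2$. Hence $\mu(B)\le4n\tau/R_0$ by Lemma 1(a), and $r<S$ on $U_t\cap B$. Let
$$N=\{y\in B:\operatorname{dist}(y,\Gamma_t)<LS\}.$$

Suppose that $\Gamma_t$ contains a point at distance at least $D$ from $x$, where $0\le D\le AnR_0/4$. By connectedness, for each $\rho\in[0,D]$ it contains a point $x_\rho$ at distance $\rho$ from $x$. Since $LS\le AnR_0/4$,
$$\tau\le F_\mu(x_\rho,S)\le S\int_Nk\Big(\frac{\big||y-x|-\rho\big|}{S}\Big)\,d\mu(y).$$
Taking $\rho=0$, and also integrating over $\rho$, we obtain
$$\tau\le S\mu(N),\qquad\tau D\le2S^2\mu(N).$$
In particular, $D\le1800T^2nR_0<AnR_0/4$. Thus $\Gamma_t\subset B(x,AnR_0/4)$, and these inequalities hold with $D=\sup_{y\in\Gamma_t}|y-x|$.

On $N$ we have $w_t\ge7TR_0/2-S/8\ge TR_0$. Together with $w_t\le10Tr$, this gives
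$$\tau\lesssim W_t\lesssim n\tau,\qquad D\lesssim R_0W_t/\tau.\tag3$$
If $w_t(y)>0$, then $\delta=\operatorname{dist}(y,\Gamma_t)$ satisfies $\delta<80TL\big(3R_0/2+\delta/(An)\big)$, so $\delta\lesssim LR_0$. Therefore $w_t$ vanishes outside a ball about $x$ of radius
$$\Delta_t\lesssim R_0(W_t/\tau+L)\lesssim nR_0.\tag4$$
This proves $|z(x)-x|\lesssim nR_0$.

*Number of values.* The point $z(x)$ depends only on the open set $\Gamma_{8T}$. On the segment $[x,a]$ of Lemma 1(b) we have $r<6TR_0$ and $R\ge R_0-6TR_0/A\ge3R_0/4$. So $\Gamma_{8T}$ contains the atom $a$ of $\alpha$. There are at most $n$ such components.

*Stability.* Put $\eta=200T\varepsilon\le T$, and let $t\in[8T,9T]$. By Lemma 1(d), $\Gamma_{t-\eta}\subset\Gamma'_t\subset\Gamma_{t+\eta}$ and
$$w_{t-\eta}\le w'_t\le w_{t+\eta}.$$
Let $w$ be any function between $w_{t-\eta}$ and $w_{t+\eta}$, and let $b$ be the barycenter of the normalized measure $w\mu$. Then
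$$b_{t+\eta}-b=\frac1{W_{t+\eta}}\int(y-b)(w_{t+\eta}-w)\,d\mu .$$
By (4),
$$|b_{t+\eta}-b|\lesssim R_0\big(\Phi(t+\eta)-\Phi(t-\eta)\big),\qquad\Phi(t)=W_t/\tau+L\ln W_t.\tag5$$
Apply (5) to $w=w_t$ and to $w=w'_t$, and call the second barycenter $\tilde b_t$. The function $\Phi$ is nondecreasing, so by (3)
$$\int_{8T}^{9T}|b_t-\tilde b_t|\,dt\lesssim\eta R_0\big(\Phi(10T)-\Phi(7T)\big)\lesssim\varepsilon R_0(n+L^2)\lesssim\varepsilon nR_0 .$$
Finally,
$$b'_t-\tilde b_t=\frac1{W'_t}\int(y-\tilde b_t)w'_t\,d(\mu'-\mu).$$
The integrand has Lipschitz constant $\lesssim nR_0$ by (4), and $W'_t\gtrsim\tau$. Hence $|b'_t-\tilde b_t|\lesssim\varepsilon nR_0$. ∎

### 3.3 Passing mass to heavier points

Call a pair $(s,\lambda)$ of integer powers of $2$ *admissible at* $x\in X$ if
$$2^4R(x)\le s\le2^8R(x),\qquad\tau/4\le\lambda\le4\tau.$$
For such a pair put
$$\psi(y)=\chi\Big(2-\frac{r_\lambda(y)}s\Big),\quad\varphi_x(y)=\chi\Big(2-\frac{|x-y|}{Ans}\Big),\quad g=\psi^6\varphi_x\,r,\quad Z=\int g\,d\mu .$$
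Choose $v$ with $r(v)+|x-v|/(An)\le2R(x)$. On $E(v)$ we have $r_\lambda\le4r\le16R(x)\le s$ and $\varphi_x=1$. Hence $Z\ge\tau/4$ by Lemma 1(c).

Where $\psi>0$ we have $r<8s$. It follows that $g\le8s$ and $\operatorname{Lip}g\lesssim1$, and that $g$ vanishes outside
$$G(x)=B\big(x,2^9AnR(x)\big)\cap\{r\le2^{11}R(x)\}.$$

Let $H(t)=(1-|t|)_+$. The weights
$$\omega_x(s,\lambda)=H\Big(\log_2\frac{s}{2^6R(x)}\Big)H\Big(\log_2\frac\lambda\tau\Big)$$
sum to $1$ and are nonzero only for admissible pairs. Define the probability measure
$$M_x=\sum_{s,\lambda}\omega_x(s,\lambda)\,\frac{g\mu}{Z}.$$
The rounding to powers of $2$ lets us compare $\mu$ and $\mu'$ with the same values of $s$ and $\lambda$.

**Lemma 3**

(a) *If $|x-\tilde x|\le R(x)$, then the total variation of $M_x-M_{\tilde x}$ is $\lesssim|x-\tilde x|/R(x)$.*

(b) *If $u:X\to\mathbb R$ satisfies $\operatorname{Lip}u\le h/R(x)$, and $|u|\le h$ on $G(x)\cup G'(x)$, then $|\int u\,d(M_x-M'_x)|\lesssim\varepsilon h$.*

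**Proof** In each part, a pair having positive weight in either of the two sums is admissible for both. The total change of the weights is $\lesssim|x-\tilde x|/R(x)$ in (a) and $\lesssim\varepsilon$ in (b). So it suffices to treat one such pair.

(a) The function $\varphi_x$ changes by at most $|x-\tilde x|/(Ans)$. By Lemma 1(a), $g$ changes in $L^1(\mu)$ by $\lesssim\tau|x-\tilde x|/s$. Now use $Z\ge\tau/4$.

(b) The main point is the estimate
$$\int|\psi-\psi'|^6\,r\,d\mu\lesssim\varepsilon^6\tau,\tag6$$
in which no factor $n$ appears.

Let $\Omega=\{\psi\ne\psi'\}$ and $y\in\Omega$. Let $\sigma,\sigma'$ be the numbers $r_\lambda(y),r'_\lambda(y)$ truncated to $[s,2s]$, so that $|\psi(y)-\psi'(y)|=|\sigma-\sigma'|/s$. If $\sigma<\sigma'$, then $r_\lambda(y)\le\sigma$ and $\sigma'\le r'_\lambda(y)$. Hence
$$F_\mu(y,\sigma')\ge\lambda\sigma'/\sigma,\qquad F_{\mu'}(y,\sigma')\le\lambda.$$
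The other case is symmetric. In both cases $r(y)\lesssim s$ and $F_\mu(y,s)\le\lambda+\varepsilon\tau\le2\lambda$, and
$$|\psi(y)-\psi'(y)|\le\frac2\lambda\sup_{s\le t\le2s}|F_\mu(y,t)-F_{\mu'}(y,t)| .$$
Let $\gamma$ be an optimal coupling of $\mu$ and $\mu'$. By (1), the right side is
$$\lesssim\frac1\tau\int|v-v'|\big(e^{-|y-v|/(2s)}+e^{-|y-v'|/(2s)}\big)\,d\gamma(v,v').$$
Since $\int|v-v'|\,d\gamma=\varepsilon\tau$, Minkowski's integral inequality reduces (6) to
$$\sup_{v\in X}\int_\Omega e^{-3|y-v|/s}\,r(y)\,d\mu(y)\lesssim\tau.\tag7$$

We claim that for all $t\ge0$,
$$\int_{\Omega\cap B(v,ts)}r\,d\mu\lesssim16^t\tau .$$
For $t>L/4$ this follows from Lemma 1(a), because $16^t\ge n$. For $t\le L/4$, take $y\in\Omega\cap B(v,ts)$, if there is one. By (1),
$$2\lambda\ge F_\mu(y,s)\ge s\,k(2t)\,\mu(B(v,ts))\ge s\,16^{-t}\mu(B(v,ts)).$$
Since $r\lesssim s$ on $\Omega$, the claim follows. Summing over annuli and using $16<e^3$ proves (7), and hence (6).

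Let $\|\cdot\|$ be the norm of $L^6(\varphi_xr\mu)$. Then $\|\psi\|^6=Z\ge\tau/4$, so (6) gives $\|\psi-\psi'\|\lesssim\varepsilon\|\psi\|$. Hölder's inequality and Lemma 1(d) yield
$$\int|g-g'|\,d\mu\lesssim\|\psi-\psi'\|\big(\|\psi\|+\|\psi-\psi'\|\big)^5+\varepsilon\|\psi'\|^6\lesssim\varepsilon Z .$$
Put $c=\int ug\,d\mu/Z$ and $c'=\int ug'\,d\mu'/Z'$. Then
$$Z(c-c')=\int(u-c')(g-g')\,d\mu+\int(u-c')g'\,d(\mu-\mu').$$
The first term is $\lesssim\varepsilon hZ$ in absolute value. The function $(u-c')g'$ has Lipschitz constant $\lesssim h$, so the second is $\lesssim\varepsilon h\tau\lesssim\varepsilon hZ$. ∎

### 3.4 The retraction

**Proof of Theorem 1** For $\mu\in P_n(X)$ put $Q\mu=\mu$. For any other finitely supported $\mu$, let
$$\theta(x)=\chi\Big(\frac{r(x)}{TR(x)}-1\Big).$$
If $\theta(x)<1$, then $x\in V$. If $\theta(x)>0$, then
$$r\le r(x)/4\quad\text{on }G(x).\tag8$$
Since $r\ge\tau$, the recursion
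$$K_x=(1-\theta(x))\,\delta_{z(x)}+\theta(x)\int K_y\,dM_x(y)$$
terminates and defines a probability measure $K_x$ for every $x\in X$. A term with coefficient zero is omitted. Set
$$Q\mu=\int K_x\,d\mu(x).$$
This measure is supported in $z(V)$, so $Q\mu\in P_n(X)$ by Lemma 2.

Fix a 1-Lipschitz function $f$, and put $u(x)=\int f\,dK_x$. Writing $Mu(x)=\int u\,dM_x$, we have
$$u=(1-\theta)f(z)+\theta Mu,\qquad\int f\,dQ\mu=\int u\,d\mu .$$
We prove three estimates for $u$.

*(i) $|u-f|\lesssim nr$.* Both $z(x)$ and $G(x)$ lie within distance $\lesssim nR(x)$ of $x$. Hence $|u-f|\le C_1nr+\theta M|u-f|$ with an absolute constant $C_1$. Iterating and using (8) gives the claim. As a consequence,
$$|u(y)-f(x)|\lesssim nR(x)\quad\text{whenever }r(y)\lesssim R(x)\text{ and }|y-x|\lesssim nR(x).\tag9$$

*(ii) $\operatorname{Lip}u\lesssim n$.* Fix $x$, and let $\tilde x$ be sufficiently close to it. If $r(x)>2TR(x)$, then $\theta=1$ near $x$. Otherwise $x\in V$, $z(\tilde x)=z(x)$, and $|\theta(x)-\theta(\tilde x)|\lesssim|x-\tilde x|/R(x)$. In both cases
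$$u(x)-u(\tilde x)=\big(\theta(\tilde x)-\theta(x)\big)\big(f(z(x))-Mu(x)\big)+\theta(\tilde x)\int\big(u-f(x)\big)\,d(M_x-M_{\tilde x}).$$
By (9) and Lemmas 2 and 3(a), this is $\lesssim n|x-\tilde x|$ in absolute value. The bound holds at every point with the same constant, so it holds globally along segments.

*(iii) $|u-u'|\lesssim\varepsilon nr$, for $\mu'$ as in 3.1.* We have
$$u-u'=(1-\theta)\big(f(z)-f(z')\big)+(\theta'-\theta)\big(f(z')-M'u'\big)+\theta(Mu'-M'u')+\theta M(u-u').$$
If $\theta(x)=\theta'(x)=1$, the first two terms are absent. Otherwise $x\in V\cap V'$, by Lemma 1(d). They are then $\lesssim\varepsilon nR(x)$, by Lemma 2, by (9) for $\mu'$, and because $|\theta-\theta'|\lesssim\varepsilon$.

For the third term, apply Lemma 3(b) to $u'-f(x)$. By (ii) and (9) for $\mu'$, we may take $h\lesssim nR(x)$. Thus
$$|u-u'|\le C_2\varepsilon nr+\theta M|u-u'|$$
with an absolute constant $C_2$, and (8) finishes the argument as in (i).

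Now (i) and Lemma 1(a) give
$$d(\mu,Q\mu)\lesssim n\int r\,d\mu\lesssim n^2e_n(\mu).\tag{10}$$
If $d(\mu,\mu')=\varepsilon\tau$ with $\varepsilon\le1/200$, then (ii) and (iii) give
$$\Big|\int u\,d\mu-\int u'\,d\mu'\Big|\le\int|u-u'|\,d\mu+\operatorname{Lip}(u')\,d(\mu,\mu')\lesssim n^2\varepsilon\tau .$$
Taking the supremum over $f$, we obtain $d(Q\mu,Q\mu')\lesssim n^2d(\mu,\mu')$.

For every other pair of finitely supported measures, including those with $\mu\in P_n(X)$, we have $e_n(\mu)+e_n(\mu')\lesssim d(\mu,\mu')$. The same bound then follows from (10) and the triangle inequality.

Since $P_n(X)$ is complete, $Q$ extends by continuity to $P(X)$ with the same estimates. The assertion about supports follows by approximating $\mu$ with finitely supported measures on $\operatorname{supp}\mu$. ∎

**Corollary 1** *Let $Y$ be a complete metric space with a $\Lambda$-Lipschitz map $\beta:P(Y)\to Y$ such that $\beta(\delta_y)=y$. Then $P_n(Y)$ is a $C\Lambda n^2$-Lipschitz retract of $P(Y)$.*

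**Proof** Integration embeds $P(Y)$ isometrically as a closed convex subset of a Banach space $X$, the dual of the space of Lipschitz functions vanishing at a base point. Let $\iota(y)=\delta_y\in X$. The measure $Q(\iota_*\mu)$ is supported in $P(Y)$, and $\beta_*Q\iota_*$ is the required retraction. ∎

For example, complete CAT(0) spaces have such a map with $\Lambda=1$ [10].

### 3.5 The circle and the lower bound

We use Carathéodory's theorem [11]: the map
$$\mu\mapsto\Big(\int\zeta\,d\mu,\dots,\int\zeta^n\,d\mu\Big)$$
takes $P_n(S^1)$ bijectively onto the boundary of a convex body in $\mathbb C^n$. Since $P_n(S^1)$ is compact, it is homeomorphic to $S^{2n-1}$.

**Theorem 2** *Let $\dim X\ge2$. If a continuous map $Q:P_{n+1}(X)\to P_n(X)$ satisfies $d(\mu,Q\mu)\le\kappa e_n(\mu)$ for all $\mu$, then*
$$\kappa\ge\frac{(n+1)^2}{4\pi}.$$
*Every Lipschitz retraction of $P_{n+1}(X)$ onto $P_n(X)$ has constant at least $(n+1)^2/(4\pi)-1$.*

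**Proof** An Auerbach basis of a plane in $X$ and the Hahn–Banach theorem give linear maps $j:\mathbb R^2\to X$ and $q:X\to\mathbb R^2$. They have norms at most $\sqrt2$ for the Euclidean norm on $\mathbb R^2$, and $qj=\mathrm{id}$.

Suppose that $\mu\in P_{n+1}(S^1)$ has $n+1$ atoms, with masses $m_i$. Let $\ell_i$ be the length of the arc from the $i$-th atom to the next. Since $\sum\sqrt{m_i\ell_i}\le\sqrt{2\pi}$, moving one atom to the next shows that
$$e_n(\mu)\le\min_im_i\ell_i\le\frac{2\pi}{(n+1)^2}.$$
Hence, for every $\mu\in P_{n+1}(S^1)$, the measure $\nu=q_*Q(j_*\mu)\in P_n(\mathbb R^2)$ satisfies
$$d(\mu,\nu)\le\frac{4\pi\kappa}{(n+1)^2}.$$

If the right side is less than $1$, then $\int|y|\,d\nu>0$. Normalize the measure $|y|\nu$ and push it forward by $y\mapsto y/|y|$. This operation is continuous, because $|y|f(y/|y|)$ is Lipschitz whenever $f$ is Lipschitz on $S^1$. We obtain a continuous retraction $P_{n+1}(S^1)\to P_n(S^1)$.

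However, $(1-t)\mu+t\delta_1$ contracts $P_n(S^1)$ inside $P_{n+1}(S^1)$. The retraction would therefore make $S^{2n-1}$ contractible, a contradiction.

Finally, a $\Lambda$-Lipschitz retraction satisfies the hypothesis with $\kappa=\Lambda+1$. ∎

### 3.6 Absolute Lipschitz retracts

A metric space has *finite Nagata dimension* if there are $c,m$ with the following property. For each $s>0$, the space has a cover by sets of diameter at most $cs$ such that every set of diameter at most $s$ meets at most $m$ members.

A space is *Lipschitz $i$-connected* if Lipschitz maps from $S^i$ extend to the ball with a bounded loss in the Lipschitz constant. Lang and Schlichenmaier [12] proved that a complete space of finite Nagata dimension that is Lipschitz $i$-connected for all $i$ is an absolute Lipschitz retract.

**Theorem 3** *If $\dim X<\infty$, then $P_n(X)$ is an absolute Lipschitz retract.*

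**Proof** The space $P(X)$ is a convex subset of a Banach space, so it is Lipschitz $i$-connected for all $i$. By Theorem 1, so is $P_n(X)$. We prove by induction on $n$ that $P_n(X)$ has finite Nagata dimension. The case $P_1(X)=X$ is clear.

Given $s$, take a cover of $P_{n-1}(X)$ at scale $300s$. The $101s$-neighborhoods of its members cover $\{e_{n-1}\le100s\}$ with the required bounds. Cover the rest of $P_n(X)$ by the balls of radius $s$ about a maximal $s$-separated subset of it. It remains to bound the size of an $s$-separated subset of $B(\mu,3s)\cap P_n(X)$ when $\mu\in P_n(X)$ and $e_{n-1}(\mu)>100s$.

Write $\mu=\sum_{i=1}^nm_i\delta_{x_i}$ and $\rho_i=\min_{j\ne i}|x_i-x_j|$. Then $m_i\rho_i>100s$. Any $\nu\in B(\mu,3s)\cap P_n(X)$ must charge each of the disjoint balls $B(x_i,\rho_i/3)$. So $\nu=\sum p_i\delta_{y_i}$ with $y_i\in B(x_i,\rho_i/3)$. Testing with the distance to $\operatorname{supp}\mu$ gives $\sum p_i|y_i-x_i|\le3s$. Put
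$$\Psi(\nu)=\Big(\sum(p_i-m_i)\delta_{x_i},\ p_1(y_1-x_1),\dots,p_n(y_n-x_n)\Big).$$
We use the sum of the norms of the components, with the Kantorovich–Rubinstein norm on the first. Then $\Psi(\nu)$ lies in the ball of radius $9s$ in a normed space of dimension $n-1+n\dim X$.

For a second such measure $\tilde\nu$, let $\xi=\sum(p_i-\tilde p_i)\delta_{x_i}$. Testing with $(\rho_i-|\cdot-x_i|)_+$ gives $|p_i-\tilde p_i|\rho_i\le\|\xi\|$. Also
$$\nu-\tilde\nu=\xi+\sum_i\big[p_i(\delta_{y_i}-\delta_{\tilde y_i})+(p_i-\tilde p_i)(\delta_{\tilde y_i}-\delta_{x_i})\big].$$
The $i$-th bracket has norm at most $|p_i(y_i-x_i)-\tilde p_i(\tilde y_i-x_i)|+\frac23\|\xi\|$. Therefore
$$d(\nu,\tilde\nu)\le(n+1)\|\Psi(\nu)-\Psi(\tilde\nu)\|.$$
A volume count now gives a bound depending only on $n$ and $\dim X$. ∎

### 3.7 Metrics of order $p>1$

Let $d_p$ be the Wasserstein metric of order $p$. Theorem 1 is special to the case $p=1$.

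**Proposition 2** *Let $X\ne0$, $n\ge2$ and $1<p<\infty$. There is no $d_p$-Lipschitz retraction of $P_{n+1}(X)$ onto $P_n(X)$.*

**Proof** Suppose that $Q$ is one. Take distinct points $a_1,\dots,a_n$, and let $3\rho$ be their least mutual distance. Put $\mu=\frac1n\sum\delta_{a_i}$ and
$$\mu_t=\mu+\eta\big(\delta_{(1-t)a_1+ta_2}-\delta_{a_1}\big),\qquad0\le t\le1,\quad0<\eta<1/n .$$
This path is Lipschitz with constant $\eta^{1/p}|a_1-a_2|$. For small $\eta$, every $Q\mu_t$ is so close to $\mu$ that it has exactly one atom in each ball $B(a_i,\rho)$. Let $m(t)$ be its mass in the first ball. Then
$$\rho^p|m(t)-m(\tilde t)|\le d_p(Q\mu_t,Q\mu_{\tilde t})^p\le\mathrm{const}\cdot|t-\tilde t|^p,$$
so $m$ is constant. But $Q$ fixes $\mu_0$ and $\mu_1$, so $m(0)=1/n$ and $m(1)=1/n-\eta$, a contradiction. ∎
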